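# One-Sweep Hierarchical Overlapping Coordination and the Asymptotic Dimension of Sparse Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) cycles through several decompositions of a design problem, each time fixing the linking variables and solving independent subproblems. We determine how many decompositions are needed for one cycle, or sweep, to reach any prescribed accuracy with subproblems whose size does not grow with the problem. For a family of dependence graphs of bounded degree, with decompositions chosen from the graph, the number is the asymptotic dimension of the family plus one. With that many decompositions and slowly growing constraint tolerances, one sweep from a feasible point solves every convex problem with bounded variables and Lipschitz functions to within ε in normalized objective and constraint values. No rank condition, constraint qualification, or smoothness is assumed. Companion results cover nonconvex and discrete problems without coupling constraints and, with no tolerances, smooth strongly convex problems that satisfy a rank condition for each decomposition separately. With fewer decompositions, no fixed subproblem size is enough. Some linear programs then need order 1/ε steps of any coordination rule that stays ε-feasible, and some quadratic problems of condition number κ need order κ steps of HOC. At bounded degree, two decompositions suffice for bounded treewidth, planar problems require three, and d-dimensional grids require d + 1.

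## Nomenclature

| Symbol | Meaning |
|---|---|
| $f_a,\ g_b$ | objective terms, constraint functions |
| $f^*,\ x^*$ | optimal value, optimal point |
| $G,\ V,\ E$ | dependence graph, its nodes, its edges |
| $k$ | number of decompositions |
| $L_i$ | linking nodes of decomposition $i$ |
| $\ell$ | overlap, or a lower bound on it |
| $s$ | bound on the number of nodes in a subproblem |
| $w_a,\ W$ | weight of $f_a$, sum of the weights |
| $x^i$ | design after step $i$ |
| $\Delta$ | bound on node degrees |
| $\delta$ | increment of the constraint tolerance |
| $\kappa,\ \chi$ | condition numbers of the objective and the constraints |

## I. Introduction

A system design model usually contains many functions, each of which involves only a few variables. We consider problems of the form

$$\text{minimize } f(x)=\sum_a f_a(x)\quad\text{subject to}\quad g_b(x)\le 0\ \text{ for all } b,\qquad x\in X=\prod_{v\in V}X_v. \tag{1}$$

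Each *node* $v$ is a variable or a group of variables. An affine equality is written as two inequalities. Decomposition is most attractive when neither the size of the subproblems nor the number of coordination steps grows with the system.

Hierarchical overlapping coordination, due to Macko and Haimes [1], needs no master problem. It alternates among decompositions, and each decomposition supplies the values of the linking variables for the next. Michelena, Papalambros, Park, and Kulkarni [2, 3] gave a rank condition for convergence with two decompositions. In their experiments the iteration count stayed the same from 25 to 500 variables, which they found surprising. Their condition gives no rate, however, and their algorithm may have to stop because no suitable decompositions are found. It remained unknown for which sparsity patterns HOC scales in this way and how many decompositions it needs.

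We answer both questions in terms of Gromov's asymptotic dimension [4]. Theorem 5.3 gives the following alternative for any family of bounded-degree dependence graphs.

1. If $k$ exceeds the asymptotic dimension, then $k$ decompositions with subproblems of bounded size reach any prescribed accuracy in one sweep. The decompositions do not depend on the numerical data.
2. Otherwise, whatever the bound on subproblem size, the family contains a graph on which every choice of $k$ decompositions is slow for some problems and stalls for others.

The first statement is proved for three classes. Section III treats convex problems with bounded variables and Lipschitz functions, using constraint tolerances, and arbitrary problems without coupling constraints. Section IV treats smooth strongly convex problems under a rank condition.

Several lines of earlier work are related. HOC is a multiplicative Schwarz method, and rates for such methods are known for smooth convex problems with stable splittings [5, 6]. Shin, Zavala, and Anitescu [7–9] established exponential decay of sensitivity in graph-structured problems under uniform curvature and constraint qualifications. They used it to obtain Schwarz rates that improve with overlap; see also Ref. 10 and the noniterative scheme of Ref. 11. Section IV belongs to this line and uses the exponential weights of Combes and Thomas [12]. Section III applies where sensitivity need not decay and solutions need not be unique.

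In discrete optimization, separator and shifting schemes [13, 14] fit a decomposition to the data or try on the order of $1/\varepsilon$ decompositions. Jung, Kohli, and Shah [15] analyze repeated random local updates. Processing separated clusters one color at a time is standard in distributed computing [16], where asymptotic dimension has been used to analyze dominating set algorithms [17]. A construction with $d+1$ layers also appears in the preparation of lattice Gibbs states [18]. To our knowledge, the one-sweep guarantee for general convex constraints and the exact count of decompositions are new.

## II. Hierarchical Overlapping Coordination

The *scope* of a function is the set of nodes on which it depends, as recorded in the functional dependence table. We say that (1) is a *problem on the graph* $G=(V,E)$ if the scope of every $f_a$ and $g_b$ is a nonempty clique of $G$. All graphs are finite, and distances and diameters are measured in $G$.

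A *decomposition* is a set $L\subseteq V$ of linking nodes. Its *subproblems* are the components of $G-L$, and its *size* is the largest number of nodes in a subproblem. A clique meets at most one component, so the subproblems are independent once the linking nodes are fixed.

### A. Generic Algorithm

Let $L_1,\dots,L_k$ be decompositions, $x^0$ a feasible point, and $\delta\ge0$. A *sweep* consists of the following steps, for $i=1,\dots,k$.

*Step $i$.* Choose any global minimizer $x^i$ of $f$ subject to

$$x\in X,\qquad x_v=x^{i-1}_v\ \ (v\in L_i),\qquad g_b(x)\le i\delta\ \text{ for all } b. \tag{2}$$

The point $x^{i-1}$ satisfies (2), so every step is feasible. For $\delta=0$ and $k=2$, a sweep is one iteration of the algorithm in Ref. 2.

### B. Overlap

The *overlap* of the decompositions is

$$\min\Big\{\sum_{i=1}^{k-1}\operatorname{dist}(v_i,v_{i+1}) : v_1\in L_1,\dots,v_k\in L_k\Big\}.$$

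This is the length of a shortest walk that visits the linking sets in order. It is infinite if there is no such walk. For $k\ge3$ it can be large even when every two linking sets intersect.

**Lemma 2.1.** Suppose the overlap is at least $\ell$, a positive integer. There are integer-valued functions $\rho_0,\dots,\rho_k$ on $V$ such that

1. $\rho_0\equiv\ell$ and $\rho_k\equiv0$;
2. each $\rho_i$ changes by at most one along an edge;
3. $\rho_{i-1}\ge\rho_i$, with equality on $L_i$.

*Proof.* Put $\rho_k=0$ and, going backward,

$$\rho_{i-1}(v)=\min\Big\{\ell,\ \min_{u\in L_i}\big[\operatorname{dist}(v,u)+\rho_i(u)\big]\Big\}.$$

Property 2 holds because it holds for every function in the minimum. It gives $\operatorname{dist}(v,u)+\rho_i(u)\ge\rho_i(v)$, and so $\rho_{i-1}\ge\rho_i$. Taking $u=v$ gives equality on $L_i$. Finally, $\rho_0(v)$ is the smaller of $\ell$ and the length of a shortest walk from $v$ through $L_1,\dots,L_k$, which is at least $\ell$. ∎

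## III. One Sweep Without a Rank Condition

We call (1) a *normalized convex problem* if the following hold.

- Each $X_v$ is a compact convex set of diameter at most one.
- All $f_a$ and $g_b$ are convex on $X$.
- In the norm $\max_v\|x_v\|$, each $g_b$ is 1-Lipschitz and each $f_a$ is $w_a$-Lipschitz.

Any convex problem with compact $X_v$ and Lipschitz functions can be scaled to this form. The weights $w_a\ge0$ are arbitrary, and $W=\sum_a w_a$. An *ε-solution* is a point $x\in X$ with

$$g_b(x)\le\varepsilon\ \text{ for every } b,\qquad f(x)\le f^*+\varepsilon W.$$

Fix a node $p_a$ in the scope of each $f_a$.

**Theorem 3.1.** Apply one sweep with $0<\delta\le1$ and overlap at least $\ell$ to a normalized convex problem. Then $g_b(x^k)\le k\delta$ for all $b$, and

$$f(x^k)-f^*\le\big(k\delta+e^{-\delta\ell/5}\big)W. \tag{3}$$

More generally, let $\omega:V\to(0,1]$ change by a factor of at most $e^{\delta/5}$ along each edge. Then every feasible point $y$ satisfies

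$$\sum_a\omega(p_a)\big[f_a(x^k)-f_a(y)\big]\le\big(k\delta+e^{-\delta\ell/5}\big)\sum_a\omega(p_a)\,w_a. \tag{4}$$

*Proof.* The constraint bound is part of (2), and (3) is the case $\omega\equiv1$, $y=x^*$ of (4). To prove (4), put

$$\varphi_i(v)=\omega(v)\,e^{-\delta\rho_i(v)/5}.$$

By Lemma 2.1, $0<\varphi_{i-1}\le\varphi_i\le1$, with $\varphi_{i-1}=\varphi_i$ on $L_i$. For adjacent nodes $v$ and $p$,

$$|\varphi_i(v)-\varphi_i(p)|\le\big(e^{2\delta/5}-1\big)\varphi_i(p)\le\tfrac{\delta}{2}\,\varphi_i(p). \tag{5}$$

We compare $x^i$ with the point $z$ defined node by node as

$$z_v=\big[1-\varphi_i(v)\big]x^i_v+\varphi_{i-1}(v)\,x^{i-1}_v+\big[\varphi_i(v)-\varphi_{i-1}(v)\big]y_v. \tag{6}$$

This is a convex combination, so $z\in X$. On $L_i$ the coefficient of $y_v$ vanishes and $x^i_v=x^{i-1}_v$. Thus $z$ has the required linking values.

Let $h$ be one of the functions of the problem, $w$ its Lipschitz constant, and $p$ a node of its scope. Let $\bar z$ be given by (6) with all coefficients evaluated at $p$. Then

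$$z_v-\bar z_v=\big[\varphi_i(v)-\varphi_i(p)\big](y_v-x^i_v)+\big[\varphi_{i-1}(v)-\varphi_{i-1}(p)\big](x^{i-1}_v-y_v).$$

By (5), this has norm at most $\delta\varphi_i(p)$ on the scope of $h$. Applying convexity at $\bar z$ gives

$$h(z)\le\big[1-\varphi_i(p)\big]h(x^i)+\varphi_{i-1}(p)\,h(x^{i-1})+\big[\varphi_i(p)-\varphi_{i-1}(p)\big]h(y)+w\delta\varphi_i(p). \tag{7}$$

For $h=g_b$, inequality (7) yields

$$g_b(z)\le\big[1-\varphi_i(p)\big]i\delta+\varphi_i(p)(i-1)\delta+\delta\varphi_i(p)=i\delta.$$

Hence $z$ satisfies (2), and so $f(z)\ge f(x^i)$.

Write $\gamma_a^i=f_a(x^i)-f_a(y)$. Summing (7) over the objective terms gives

$$\sum_a\varphi_i(p_a)\gamma^i_a\le\sum_a\varphi_{i-1}(p_a)\gamma^{i-1}_a+\delta\sum_a\omega(p_a)\,w_a. \tag{8}$$

These inequalities telescope over $i=1,\dots,k$. Because $\varphi_k=\omega$, $\varphi_0=e^{-\delta\ell/5}\omega$, and $\gamma^0_a\le w_a$, we obtain (4). ∎

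**Corollary 3.2.** Let $0<\varepsilon<1$ and $\delta=\varepsilon/(2k)$. If the overlap is at least $(10k/\varepsilon)\ln(2/\varepsilon)$, one sweep from any feasible point produces an ε-solution of every normalized convex problem on $G$.

**Remark 3.3.** Taking $\omega$ to decay away from a chosen node shows that the accuracy is also local, including near the linking sets.

If $g_b(x^0)\le-\sigma$ for all $b$, where $\sigma\ge k\delta$, exact feasibility can be kept. Apply the theorem to the constraints $g_b+k\delta\le0$, with $y=x^*+(k\delta/\sigma)(x^0-x^*)$. All iterates are then feasible for (1), and the bound (3) increases by $k\delta W/\sigma$.

When there are no coupling constraints, convexity is unnecessary.

**Theorem 3.4.** Suppose (1) has no constraints $g_b$. Let the $X_v$ be arbitrary compact sets, possibly finite, and let each $f_a$ be continuous with $\max_X f_a-\min_X f_a\le w_a$. If the overlap is at least $\ell$, one sweep gives

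$$f(x^k)-f^*\le\frac{2(k-1)}{\ell}\,W.$$

*Proof.* For $t\in\{0,\dots,\ell-1\}$, let $\varphi_i$ be the indicator of $\{\rho_i\le t\}$. Then $\varphi_0=0$, $\varphi_k=1$, and $\varphi_{i-1}\le\varphi_i$ with equality on $L_i$. With $y=x^*$, formula (6) selects one of three admissible values at each node. The point $z$ therefore satisfies (2).

If $\varphi_{i-1}$ and $\varphi_i$ are both constant on the scope of $f_a$, then

$$f_a(z)-f_a(x^i)=\varphi_{i-1}(p_a)\gamma_a^{i-1}-\varphi_i(p_a)\gamma_a^i.$$

Otherwise this holds with an error of at most $w_a$. Summing over $a$ and $i$ gives

$$f(x^k)-f^*\le2\sum_a w_a\,\#\{1\le i\le k-1:\ \varphi_i\text{ is not constant on the scope of }f_a\}.$$

On a clique, $\rho_i$ takes at most two values, and they are consecutive. Each pair $(a,i)$ is thus counted for at most one $t$. Averaging over $t$ proves the bound. ∎

## IV. Convergence Under a Rank Condition

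We now take $\delta=0$ and consider

$$\text{minimize } f(x)=\sum_a f_a(x)\quad\text{subject to}\quad A_bx\in C_b\ \text{ for all } b. \tag{9}$$

The sets $C_b$ are closed and convex, and all scopes are cliques of $G$. The terms $f_a$ are continuously differentiable. Their sum is scaled to be 1-strongly convex with a $\kappa$-Lipschitz gradient. Norms in this section are Euclidean.

Let $A$ be the matrix obtained by stacking the $A_b$. Let $A^{(i)}$ be what remains after deleting the columns of $L_i$ and the constraints whose scope lies in $L_i$. We assume that, for some $\chi\ge1$,

$$\|A\|\le\chi,\qquad \|A^{(i)T}\nu\|\ge\|\nu\|\quad\text{for all }\nu\text{ and } i=1,\dots,k. \tag{10}$$

Unlike the condition in Ref. 2, this one is quantitative and excludes redundant rows, but it concerns one decomposition at a time. It holds with $\chi=1$ for all decompositions if the constraints are $x_v\in C_v$.

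**Theorem 4.1.** Assume (10) and put $K=\chi\sqrt\kappa$. If the overlap is at least $\ell$, one sweep for Problem (9) satisfies

$$\|x^k-x^*\|\le(6K)^k\,e^{-\ell/(8K)}\,\|x^0-x^*\|.$$

In particular, repeated sweeps converge linearly to $x^*$ when $\ell>8kK\ln(6K)$.

*Proof.* Fix $i$, and write $\rho=\rho_i$ and $\xi=x^i-x^*$. Discard from $A$ the constraints whose scope lies in $L_i$.

We have $\nabla f(x^i)-\nabla f(x^*)=H\xi$ for a symmetric matrix with $I\preceq H\preceq\kappa I$, whose blocks vanish for distinct nonadjacent nodes. For smooth $f$, take the Hessian averaged along the segment. In general, mollify $f$ and take a limit point of these matrices.

Both $x^i$ and $x^*$ solve (9) with their own linking values fixed. Since $A^{(i)}$ is surjective, both have multipliers whose components are normal to the sets $C_b$ (Ref. 19, Theorem 23.9). Normal cones are monotone, so the difference $\nu$ of the multipliers satisfies

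$$(H\xi+A^T\nu)_v=0\ \ (v\notin L_i),\qquad\langle\nu_b,A_b\xi\rangle\ge0\ \text{ for each } b. \tag{11}$$

Put $\tau=1/(8K)$, and let $\rho(b)$ be the minimum of $\rho$ on the scope of constraint $b$. Define

$$q_v=e^{-\tau\rho(v)}\xi_v,\qquad \eta_b=e^{-\tau\rho(b)}\nu_b.$$

Let $B$ retain the blocks $(u,v)$ of $H$ with $\rho(v)=\rho(u)+1$. Let $P$ retain the blocks $(b,v)$ of $A$ with $\rho(v)=\rho(b)+1$. Each is a direct sum of submatrices, so $\|B\|\le\kappa$ and $\|P\|\le\chi$. With

$$M=H+(e^\tau-1)B+(e^{-\tau}-1)B^T,\qquad A_\pm=A+(e^{\pm\tau}-1)P,$$

relations (11) imply

$$(Mq+A_-^T\eta)_v=0\ \ (v\notin L_i),\qquad\langle\eta,A_+q\rangle\ge0. \tag{12}$$

Write $\|q\|_H^2=\langle Hq,q\rangle$, so that $\|q\|\le\|q\|_H$ and $\|Hq\|\le\sqrt\kappa\,\|q\|_H$. Our choice of $\tau$ gives $e^\tau-e^{-\tau}\le0.27/K$ and $e^\tau+e^{-\tau}-2\le0.05/\kappa$. Therefore

$$\|Mq\|\le1.3\sqrt\kappa\,\|q\|_H,\qquad\langle Mq,q\rangle\ge0.95\,\|q\|_H^2,$$

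$$\|A_-\|\le 9\chi/8,\qquad\|A_+-A_-\|\le0.27/\sqrt\kappa.$$

By (10) and (12), $\|\eta\|\le\|Mq\|+\tau\chi\|\eta\|$. Since $\tau\chi\le1/8$, it follows that $\|\eta\|\le1.5\sqrt\kappa\,\|q\|_H$.

Let $q_L$ agree with $q$ on $L_i$ and vanish elsewhere. Both parts of (12) together give

$$\langle Mq,q\rangle\le\langle Mq,q_L\rangle+\langle\eta,A_-q_L\rangle+\langle\eta,(A_+-A_-)q\rangle\le3K\|q\|_H\|q_L\|+0.45\,\|q\|_H^2.$$

Hence $\|q\|\le6K\|q_L\|$. On $L_i$ we have $x^i=x^{i-1}$ and $\rho_i=\rho_{i-1}$, so

$$\big\|e^{-\tau\rho_i}(x^i-x^*)\big\|\le6K\,\big\|e^{-\tau\rho_{i-1}}(x^{i-1}-x^*)\big\|.$$

Combining these inequalities for $i=1,\dots,k$, with $\rho_k=0$ and $\rho_0=\ell$, proves the theorem. ∎

## V. The Number of Decompositions

### A. Necessity of Overlap

In the next theorem the $k$ decompositions may be used in any order and any number of times, except in part 4.

**Theorem 5.1.** Suppose the overlap equals $\ell<\infty$.

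1. There is a normalized linear program on $G$, with $W=1$ and a feasible point $x^0$, that has the following property. Suppose each of $x^1,x^2,\ldots\in X$ violates the constraints by at most $\varepsilon$ and agrees with its predecessor on some $L_i$. Then $f(x^t)-f^*\ge1-4\varepsilon\ell t$.
2. There is a problem as in Theorem 3.4, with binary variables, on which HOC from a suitable point never reduces the gap below $W/(2\ell+1)$.
3. For $\kappa>1+4k\ell^2$, there are an unconstrained quadratic problem on $G$, of condition number at most $\kappa$, and a point $x^0\ne x^*$ for which HOC gives
$$\|x^t-x^*\|\ge\Big(1-\frac{4k\ell^2}{\kappa-1}\Big)^t\|x^0-x^*\|.$$
4. Suppose the degrees are at most $\Delta$, and consider the unconstrained problem
$$f(x)=\tfrac12\sum_{v\in V}x_v^2+\tfrac12\sum_{uv\in E}(x_u-x_v)^2, \tag{13}$$
whose solution is zero. For some $x^0\neq0$, one sweep gives $\|x^k\|\ge(1+\Delta)^{-\ell}(\ell+1)^{-1/2}\|x^0\|$.

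*Proof.* Choose nodes $v_i\in L_i$ that attain the overlap, and join consecutive ones by shortest paths. Let $T$ be a spanning tree of the union of these paths. It has at most $\ell$ edges, has degrees at most $2k$, and meets every $L_i$. Put $p=v_1$, and let $\mathbf 1_T$ be the indicator of the nodes of $T$. All variables below are scalars.

*Part 1.* Minimize $x_p$ subject to

$$x\in[0,1]^V,\qquad \pm\tfrac12(x_u-x_v)\le0\quad(uv\in E), \tag{14}$$

starting from $x^0\equiv1$. Every iterate satisfies $|x_p-x_{v_i}|\le2\varepsilon\ell$ for all $i$. Each step fixes some $x_{v_i}$, so it changes $x_p$ by at most $4\varepsilon\ell$.

*Part 2.* Minimize $x_p+2\sum_{uv\in T}|x_u-x_v|$ over $\{0,1\}^V$, starting from $x^0\equiv1$. Here $f^*=0$ and $W\le2\ell+1$. When a node of $T$ is fixed at one, the objective is at least one, with equality only if $x=1$ on all of $T$. No step changes the values on $T$.

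*Part 3.* Put $\beta=(\kappa-1)/(4k)$ and

$$f(x)=\tfrac12\|x\|^2+\tfrac\beta2\sum_{uv\in T}(x_u-x_v)^2.$$

The Laplacian of $T$ has norm at most $4k$, so the condition number is at most $\kappa$. By the discrete maximum principle, each step is a linear map with nonnegative entries. It suffices to show that each such map sends $x^0=\mathbf 1_T$ to a vector $x\ge(1-\ell^2/\beta)\mathbf 1_T$.

Put $h=1-x$ on $T$. Then $h=0$ at the linking nodes of $T$. At its other nodes, of which there are at most $\ell$, stationarity gives

$$\beta\sum_{u:\,uv\in T}(h_v-h_u)=1-h_v.$$

Multiplying by $h_v$ and summing yields $\beta\sum_{uv\in T}(h_u-h_v)^2\le\ell\max h$. Since $h$ vanishes somewhere on $T$, the Cauchy–Schwarz inequality gives $(\max h)^2\le\ell\sum_{uv\in T}(h_u-h_v)^2$. Thus $\max h\le\ell^2/\beta$.

*Part 4.* Write the chosen walk as $u_0,\dots,u_\ell$, with $v_i=u_{t_i}$ and $0=t_1\le\dots\le t_k=\ell$. Start from $\mathbf 1_T$. All iterates are nonnegative. After a step, each nonlinking node $v$ satisfies $x_v\ge x_u/(1+\Delta)$ for every neighbor $u$.

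We claim that after step $i$ we have $x_{u_j}\ge(1+\Delta)^{-j}$ for all $j\ge t_i$. By induction on $i$, these bounds hold before the step. They persist at linking nodes, including $u_{t_i}$. At the remaining nodes they follow, in order of $j$, from the neighbor inequality. Hence $x^k_{u_\ell}\ge(1+\Delta)^{-\ell}$, whereas $\|x^0\|^2\le\ell+1$. ∎

For fixed $k$, part 1 shows that the overlap in Corollary 3.2 is optimal up to the logarithm. Part 2 shows that Theorem 3.4 has the optimal order. Problem (14) also shows why tolerances are needed: on a connected graph, no exactly feasible step with a nonempty linking set can move.

### B. Asymptotic Dimension

A family $\mathcal G$ of graphs has *asymptotic dimension* at most $d$ if, for every $r$, there is a $D$ with the following property. The nodes of each $G\in\mathcal G$ can be covered by $d+1$ classes, each of which is a union of clusters of diameter at most $D$ at mutual distance greater than $r$. The least such $d$, possibly infinite, is denoted $\operatorname{asdim}\mathcal G$. The next lemma restates a standard property of such covers.

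**Lemma 5.2.** Let $\mathcal G$ have bounded degree. Then $\operatorname{asdim}\mathcal G<k$ if and only if, for every $\ell$, there is an $s$ such that each $G\in\mathcal G$ has $k$ decompositions of size at most $s$ and overlap at least $\ell$.

*Proof.* Suppose $\operatorname{asdim}\mathcal G<k$. Take classes $V_1,\dots,V_k$ for $r=2\ell$, and put

$$L_i=\{v:\operatorname{dist}(v,V_i)\ge\ell\}.$$

The $(\ell-1)$-neighborhoods of different clusters of $V_i$ are disjoint and nonadjacent. Each subproblem therefore has diameter at most $D+2\ell$, and hence bounded size. A walk of length less than $\ell$ starts in some $V_i$ and cannot reach $L_i$, so the overlap is at least $\ell$.

Conversely, given $r$, take decompositions with overlap greater than $2kr$, and put

$$V_i=\{v:\operatorname{dist}(v,L_i)>r\}.$$

A node outside all the $V_i$ would give a walk of length at most $2(k-1)r$ through the linking sets. So the classes cover $V$. Divide $V_i$ into clusters according to the subproblems of $L_i$. The clusters have diameter at most $s$. A path between two of them meets $L_i$, so its length exceeds $r$. ∎

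We can now state the main result.

**Theorem 5.3.** Let $\mathcal G$ be a family of graphs of bounded degree, and let $k\ge1$.

**(A)** Suppose $k\ge\operatorname{asdim}\mathcal G+1$. For all $\varepsilon\in(0,1)$ and $K\ge1$ there is an $s$ such that each $G\in\mathcal G$ has $k$ decompositions of size at most $s$ with the following properties. From any feasible point, one sweep

1. with $\delta=\varepsilon/(2k)$ produces an ε-solution of every normalized convex problem on $G$;
2. leaves a gap of at most $\varepsilon W$ in every problem on $G$ of the kind in Theorem 3.4;
3. with $\delta=0$ multiplies the distance to the solution by at most $\varepsilon$, in every Problem (9) on $G$ that satisfies (10) with $\chi\sqrt\kappa\le K$.

**(B)** Suppose $k\le\operatorname{asdim}\mathcal G$. There are constants $c,C>0$, depending only on $\mathcal G$ and $k$, with the following property. For every $s$ there is a $G\in\mathcal G$ such that, for any $k$ decompositions of size at most $s$ and suitable starting points,

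1. some normalized linear program needs at least $c/\varepsilon$ steps to reach a gap of $W/2$, under any rule that keeps the violations at most $\varepsilon$;
2. on some binary problem, HOC never reduces the gap below $cW$;
3. for each $\kappa>C$, on some quadratic problem of condition number at most $\kappa$, the error after $t$ steps of HOC is at least $(1-C/\kappa)^t$ times the initial error;
4. on Problem (13), one sweep leaves at least the fraction $c$ of the initial error.

*Proof.* In case (A), Lemma 5.2 supplies decompositions of bounded size with any prescribed overlap. Choose the overlap large enough for Corollary 3.2 and Theorems 3.4 and 4.1. The required value depends only on $k$, $\varepsilon$, and $K$.

In case (B), Lemma 5.2 gives an $\ell_0$ such that, for every $s$, some $G\in\mathcal G$ has overlap at most $\ell_0$ for every choice of $k$ decompositions of size at most $s$. Apply Theorem 5.1, and use $\ell\le\ell_0$ to obtain constants independent of $s$. ∎

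**Remark 5.4.** Problem (13) is fixed before the decompositions are chosen, and its condition number is at most $1+2\Delta$. Knowing the numerical data therefore does not reduce the number of decompositions needed for an arbitrarily small one-sweep contraction factor.

### C. Unlimited Repartitioning

The algorithm of Ref. 2 may repartition the model as it runs. A similar alternative holds if decompositions may depend on the data and change at every step, with accuracy measured by the total objective gap.

A family is *weighted hyperfinite* if, for every $\theta>0$, there is an $s$ with the following property. For each of its graphs and all nonnegative node weights $m$, some decomposition $L$ of size at most $s$ has $m(L)\le\theta\,m(V)$. This notion is due to Elek and Timár; see Ref. 20 for its relation to Yu's property A. The first half of the next theorem is the separator argument of Refs. 13 and 14 combined with a tolerance.

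**Theorem 5.5.** Let $\mathcal G$ have degrees at most $\Delta$.

If $\mathcal G$ is weighted hyperfinite, then for every $\varepsilon>0$ there is an $s$ with the following property. Each normalized convex problem on a graph of $\mathcal G$ has a decomposition of size at most $s$ for which one step with $\delta=\varepsilon$ gives an ε-solution.

Otherwise there is a $c>0$ such that, for every $s$, some normalized linear program on a graph of $\mathcal G$ needs at least $c/\varepsilon$ steps from a suitable feasible point to reach a gap of $W/2$. This holds for every sequence of decompositions of size at most $s$ and every rule that keeps the violations at most $\varepsilon$.

*Proof.* In the first case, put $R=\lceil1/\varepsilon\rceil$, and let $m(v)$ be the total weight of the terms with $\operatorname{dist}(v,p_a)\le R$. Then $m(V)\le(\Delta+1)^RW$, so there is a decomposition of bounded size with $m(L)\le\varepsilon W$. Define

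$$z_v=x^0_v+\min\{1,\operatorname{dist}(v,L)/R\}\,(x^*_v-x^0_v).$$

Freezing the coefficient on each scope, as in (7), shows that $g_b(z)\le1/R\le\varepsilon$. Also $f_a(z)=f_a(x^*)$ unless $\operatorname{dist}(p_a,L)\le R$. Hence $z$ is admissible for the step and $f(z)\le f^*+\varepsilon W$.

In the second case, fix a $\theta$ for which the definition fails. Given $s$, take $G$ and $m$ that witness the failure. Start with $U=\{v:m(v)>0\}$. For $S\subseteq U$, let $\partial S$ be the set of its neighbors in $U\setminus S$. As long as some nonempty $S\subseteq U$ has $|S|\le s$ and $m(\partial S)\le\theta\,m(S)$, remove $S\cup\partial S$ from $U$.

If $U$ became empty, the removed boundaries and the nodes of weight zero would form a decomposition of size at most $s$ and weight at most $\theta\,m(V)$. So the process ends with a nonempty $U$ in which

$$m(\partial S)>\theta\,m(S)\quad\text{for all } S\subseteq U \text{ with } 1\le|S|\le s. \tag{15}$$

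Minimize $\sum_{v\in U}m(v)x_v$ subject to (14), starting from $x^0\equiv1$. Here $W=m(U)$ and $f^*=0$.

Let $L$ be any decomposition of size at most $s$, and put $S_j=\{v\in U:\operatorname{dist}(v,L)\ge j\}$. For $j\ge1$, each component of the subgraph induced by $S_j$ has at most $s$ nodes, and its boundary lies in $S_{j-1}\setminus S_j$. A node belongs to at most $\Delta$ such boundaries. By (15), $\theta\,m(S_j)\le\Delta\,m(S_{j-1}\setminus S_j)$. Summing over $j$ gives

$$\sum_{v\in U}m(v)\operatorname{dist}(v,L)\le\Delta W/\theta.$$

A step that fixes $L$ changes $x_v$ by at most $4\varepsilon\operatorname{dist}(v,L)$. It therefore lowers the objective by at most $4\varepsilon\Delta W/\theta$, and the claim holds with $c=\theta/(8\Delta)$. ∎

## VI. Obtaining the Decompositions

### A. Grids

Let $G$ be the grid on $\{1,\dots,N\}^d$, with $n=N^d$ nodes, and let $1\le k\le d+1$. Define

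$$L_i=\{v:\ \text{one of the first } k-1 \text{ coordinates of } v \text{ is congruent to } i\ell \text{ modulo } k\ell\}. \tag{16}$$

Along a walk of length less than $\ell$, each coordinate takes at most one value divisible by $\ell$. The walk thus meets at most $k-1$ of the linking sets, and the overlap is at least $\ell$. Each subproblem has at most $(k\ell)^{k-1}N^{d+1-k}$ nodes.

**Corollary 6.1.** Fix $d$, $k\le d+1$, and a sufficiently small $\varepsilon>0$. Consider $k$ decompositions of the grid for which one sweep with $k\delta\le\varepsilon$ always gives an ε-solution of a normalized convex problem. As $n\to\infty$, their least possible size has order

$$n^{(d+1-k)/d}.$$

*Proof.* The upper bound follows from (16) and Corollary 3.2.

For the lower bound we may assume $k\le d$. Part 1 of Theorem 5.1 forces an overlap of at least $(1-\varepsilon)/(4k\varepsilon)$, which exceeds $2kd$ for small $\varepsilon$. Apply the converse construction in Lemma 5.2 with $r=d$, and color each node by one class that contains it. Regard the nodes as closed unit cubes. Touching cubes of the same color are within distance $d$, so they belong to one subproblem.

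Karasev [21] proved that every $k$-coloring of these $N^d$ cubes has a monochromatic connected component with at least $c(d,k)N^{d+1-k}$ cubes, where $c(d,k)>0$. This component lies in a single subproblem. ∎

On a three-dimensional grid, the required subproblem size is therefore of order $n^{2/3}$ with two decompositions, $n^{1/3}$ with three, and constant with four.

### B. Planar and Treelike Systems

Bonamy et al. [22] proved that families of bounded treewidth have asymptotic dimension at most one, and that families excluding a fixed minor have asymptotic dimension at most two. For planar graphs, their cluster diameter $D$ is linear in $r$. Together with Lemma 5.2 and Corollary 6.1, these results give the following.

**Corollary 6.2.** At bounded degree, conclusion (A) of Theorem 5.3 holds with two decompositions for bounded treewidth, and with three for any family that excludes a fixed minor. For planar graphs, subproblems of diameter $O(\varepsilon^{-1}\log(2/\varepsilon))$ suffice for normalized convex problems. Two decompositions do not suffice for the planar square grids.

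### C. Discussion

The subproblem size is independent of the size of the system, but it depends on the accuracy. It is polynomial in the overlap for the $d+1$ grid decompositions in (16). The general construction can give a size exponential in the overlap when neighborhoods grow rapidly.

For general convex problems, the guarantee concerns objective and constraint values. An ε-solution need not be close to an exact solution, and convergence of the design variables is asserted only in Section IV. The results are worst-case statements, and we have not analyzed the particular test problems of Ref. 2. We do not know whether the logarithm in Corollary 3.2 is necessary.

## VII. Conclusions

For sparse problems of bounded degree, HOC can reach any prescribed accuracy in one sweep, with bounded subproblems and decompositions chosen from the dependence graph, exactly when the number of decompositions exceeds the asymptotic dimension. For convex problems with bounded variables and Lipschitz functions, sufficient overlap and a small increasing tolerance replace the rank condition at any fixed accuracy. Below the threshold, enlarging the subproblems to any fixed size does not remove slow convergence or stalling in the worst case. The usual pair of decompositions is therefore suited to treelike systems, whereas planar systems in general need three and spatial grids need four.
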